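# The Noise-Free Knowledge Gradient: Rates and Applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the knowledge gradient, the one-step Bayes-optimal rule for maximizing a function drawn from a Gaussian process, when evaluations are exact. On continuous domains the rule is known to be consistent, but its rate has remained open. For Matérn priors of smoothness $\nu\le2$ on the $d$-dimensional torus, we prove that its Bayesian simple regret after $n$ evaluations is $O(\exp(-n^c))$. For $\nu<2$, no policy converges faster than a stretched exponential. For $\nu>2$ we prove a polynomial rate whose exponent does not depend on $d$. In two applications, we show that the batch knowledge gradient and expected improvement attain the rate $\exp(-n^c)$ for every $\nu$, on the cube as well as the torus.

## 1 Introduction

Optimizing an expensive function requires deciding where to evaluate it next. Given a prior, the best decision solves a dynamic program over all remaining evaluations, which is intractable. The *knowledge gradient* (KG) acts as if the next evaluation were the last (Močkus et al., 1978; Frazier et al., 2009). We ask:

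*How fast does a rule that looks only one step ahead find the maximum?*

Bect et al. (2019) proved that KG and expected improvement are consistent for sample paths of the prior, and left their convergence rates open. We address this problem for exact evaluations, the standard model for deterministic simulators. We know of no published rate for KG in this setting.

**Optimization as directed learning.** KG greedily reduces the uncertainty about one target, the maximum. Hübotter et al. (2024) analyze greedy rules that reduce the variance of prediction targets. They construct an *approximate Markov boundary*, a small set of observations that would remove almost all reducible uncertainty. Under submodularity, this uncertainty is then at most the size of the boundary times the best one-step gain, up to a small error.

We adapt this idea to regret, which requires two new steps. We construct a boundary for the maximum whose size is only polylogarithmic in the accuracy. The value of information is not submodular, so we also bound the synergy between observations directly. Our contributions are:

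- **Theory (Section 3).** We give a convergence rate for KG under every Matérn prior on the torus. For $\nu\le2$ it is faster than every polynomial. For $\nu<2$ we prove a lower bound of the same form for all policies.
- **Applications.** We prove stretched-exponential rates for every smoothness for batch KG (Section 4) and expected improvement (Section 5).

## 2 Problem Setting

Fix $d\ge1$ and $\nu,\kappa>0$, and let $s=\nu+d/2$. Let $f$ be a centered Gaussian process with continuous paths and Matérn kernel
$$k(x,y)=\text{const}\cdot\int e^{i\omega\cdot(x-y)}(\kappa^2+|\omega|^2)^{-s}\,d\omega .$$
On the *cube* $\mathcal X=[0,1]^d$, the integral is over $\mathbb R^d$. On the *torus* $\mathcal X=\mathbb R^d/\mathbb Z^d$, it is a sum over $2\pi\mathbb Z^d$.

A policy chooses $x_{n+1}$ measurably from the data $\{(x_i,f(x_i))\}_{i\le n}$. We write $\mathbb E_n$ and $\mathbb P_n$ for the posterior, and $\mu_n,k_n,\sigma_n^2$ for its mean, kernel and variance. The recommendation is the *incumbent* $\hat x_n\in\arg\max\mu_n$. The posterior uncertainty and the Bayesian simple regret are
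$$U_n=\mathbb E_n[\max f-f(\hat x_n)],\qquad R_n=\mathbb E\,U_n .$$
Constants $c,C>0$, and those hidden in $\lesssim$, depend only on $d$ and the kernel. They may change from line to line.

### 2.1 The Knowledge Gradient

Evaluating $f$ at $z$ changes the posterior mean to $\mu_n+\xi\phi_z$. Here $\xi$ is standard normal and $\phi_z=k_n(\cdot,z)/\sigma_n(z)$, with $\phi_z=0$ if $\sigma_n(z)=0$. The marginal gain of $z$ and the best marginal gain are
$$\mathrm{KG}_n(z)=\mathbb E_\xi\max_x\big(\mu_n(x)+\xi\phi_z(x)\big)-\mu_n(\hat x_n),\qquad \Gamma_n=\sup_z\mathrm{KG}_n(z).$$
The supremum need not be attained, so we call any policy with $\mathrm{KG}_n(x_{n+1})\ge\Gamma_n/2$ a *KG policy*. Since $\mathbb E_nU_{n+1}=U_n-\mathrm{KG}_n(x_{n+1})$, such a policy satisfies
$$R_{n+1}\le R_n-\tfrac12\mathbb E\,\Gamma_n. \tag{1}$$

## 3 Main Results

### 3.1 Convergence Guarantees

**Theorem 3.1 (Convergence rates).** *On the torus, every KG policy satisfies, for all $n\ge2$,*
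$$R_n\le\begin{cases}C\exp(-n^c)&\text{if }\nu\le2,\\[2pt] C(\log n)^C\,n^{-\max\{1/(2\nu-4),\,1/3\}}&\text{if }\nu>2.\end{cases}$$

For $\nu=1/2$ and $\nu=3/2$, KG therefore reaches regret $\epsilon$ after $\mathrm{polylog}(1/\epsilon)$ evaluations. For $\nu=5/2$, its regret is $\tilde O(1/n)$ in every dimension. No forced exploration or condition on the shape of $f$ near its maximum is needed.

**Theorem 3.2 (Lower bound).** *On the torus with $\nu<2$, every policy satisfies $R_n\ge\exp(-Cn^{2\nu/(2\nu+d)})$ for all $n\ge1$.*

Thus, for $\nu<2$, KG and the fully Bayes-optimal policy both converge at stretched-exponential rates. Our upper and lower exponents do not match.

### 3.2 From Marginal Gains to Regret

The next two propositions hold for every policy, every $n\ge0$, and every $L$ above a constant. The parameter $L$ plays the role of $\log(1/\epsilon)$.

**How many points account for the regret?** Although the domain is continuous, polylogarithmically many suffice.

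**Proposition 3.3 (Approximate Markov boundary of the maximum).** *On the cube or the torus, the following holds with probability at least $1-e^{-L}$. If $U_n\ge e^{-L}$, there is a set $B\subset\mathcal X$ with $|B|\le L^C$ and*
$$U_n\le C\sum_{x\in B}\mathbb E_n\big(f(x)-f(\hat x_n)\big)^+ .$$

**Can one evaluation replace a pair?** Each summand can be gained by evaluating both $x$ and $\hat x_n$. If these two values share a large unknown offset, either one alone says little about which is larger. This is a synergy in the sense of Hübotter et al. (2024). It requires an uncertain incumbent, and we show that an uncertain incumbent makes some single evaluation valuable.

**Proposition 3.4 (Bounded synergy).** *On the torus, the following holds with probability at least $1-e^{-L}$. If $\sigma=\sigma_n(\hat x_n)\ge e^{-2L}$, then*
$$\Gamma_n\ge L^{-C}\cdot\begin{cases}\sigma/\sqrt{n+1}&\text{if }\nu\le1,\\ \sigma&\text{if }1<\nu\le2,\\ \sigma^{\theta},\quad\theta=\min\{2\nu-3,\,4\},&\text{if }\nu>2.\end{cases}$$

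Theorem 3.1 follows by inserting these bounds into (1). All proofs are in Appendix B.

## 4 Batch Bayesian Optimization

Batch KG (Wu and Frazier, 2016) selects $q$ points per round to maximize the expected increase of the largest posterior mean. We again require only half of the best gain. A batch can contain both a challenger and the incumbent, so Proposition 3.4 is no longer needed.

**Theorem 4.1 (Two evaluations per round suffice).** *Let $\nu>0$ be arbitrary, on the cube or the torus. After $n$ rounds, each of the following policies has Bayesian simple regret at most $C\exp(-n^c)$:*

1. *batch KG with any $q\ge2$;*
2. *the policy that, in each round, evaluates the incumbent and then takes one KG step.*

## 5 Expected Improvement

Let $M_n=\max_{i\le n}f(x_i)$ and $\mathrm{EI}_n(x)=\mathbb E_n(f(x)-M_n)^+$. An *EI policy* (Jones et al., 1998) starts at an arbitrary point. It then chooses $x_{n+1}$ with $\mathrm{EI}_n(x_{n+1})\ge\frac12\sup\mathrm{EI}_n$.

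**Theorem 5.1 (Convergence of the best observed value).** *For every $\nu>0$, on the cube or the torus, every EI policy satisfies $\mathbb E[\max f-M_n]\le C\exp(-n^c)$.*

## 6 Related Work

**The knowledge gradient.** Frazier et al. (2009) prove consistency on finite domains, and Bect et al. (2019) on compact domains. The finite-time bounds of Wang and Powell (2016) concern finitely many alternatives and assume a submodular value of information. Those of Li and Gao (2022) concern independent arms. Frazier and Powell (2010) discuss how the non-concavity of the value of information can mislead KG. Takeno (2026) also pursues regret guarantees for one-step lookahead rules.

**Polynomial rates for exact evaluations.** Bull (2011) proves polynomial rates for EI when $f$ lies in the reproducing kernel Hilbert space, which sample paths almost surely do not. Wang et al. (2026) give polynomial worst-case rates for Thompson sampling. Grünewälder et al. (2010) give polynomial Bayesian bounds for Hölder kernels.

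**Faster rates.** Super-polynomial rates are known for purpose-built algorithms. Munos (2011) assumes that near-optimal sets are small. De Freitas et al. (2012) assume a smooth process with a well-behaved maximum, and their constants depend on the sample path. For Brownian motion, see Calvin et al. (2017) and Grill et al. (2018) for upper bounds and Calvin (2007) for a lower bound. Yarotsky (2013) treats EI for univariate analytic functions. Our bounds concern standard acquisition rules in every dimension, and hold in expectation over the prior.

**Techniques.** The boundary-times-gain argument and the use of potential maximizers as a target space come from Hübotter et al. (2024). Counting near-optimal cells at each scale follows Munos (2011) and Grill et al. (2018). Our count uses independent perturbations, as in the winner-gap arguments of Beier and Vöcking (2006). The $L^1$ certificate in Appendix B.3.1 is a standard device in greedy approximation (Natarajan, 1995).

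## 7 Conclusion

With exact evaluations, polylogarithmically many pairwise comparisons account for the posterior regret of a Matérn process. This yields stretched-exponential rates for batch KG and EI at every smoothness, and for sequential KG on the torus when $\nu\le2$.

Three questions remain open. We do not determine the best exponent $c$. We do not know whether sequential KG is super-polynomially fast for $\nu>2$. Our analysis of unmodified sequential KG also does not cover domains with a boundary.

# Appendices

## A Background

**Notation.** We write $A\lessapprox A'$ for $A\le L^CA'$, and we take $L$ large enough to absorb constants. Let
$$\lambda(t)=\log(2+1/t),\qquad \Psi(t)=\mathbb E(\xi-t)^+,\qquad D_hv(x)=2v(x)-v(x+h)-v(x-h).$$
When $n$ is fixed, we write $\hat x=\hat x_n$ and $\Delta(x)=\mu_n(\hat x)-\mu_n(x)\ge0$.

**The posterior.** The reproducing kernel Hilbert space $(\mathcal H,\|\cdot\|)$ is the Sobolev space $H^s$ on $\mathbb R^d$ or on the torus, with an equivalent norm. We write $k_x=k(\cdot,x)$. For smooth compactly supported $w$, we have $\langle w,v\rangle=\int(\mathcal Lw)\,v$, where $\mathcal L=\text{const}\cdot(\kappa^2-\nabla^2)^s$.

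Under any policy the posterior is Gaussian and given by the usual formulas (Bect et al., 2019, Section 2.3). Thus $k_n$ is the reproducing kernel of
$$\mathcal H_n=\{v\in\mathcal H: v(x_1)=\dots=v(x_n)=0\},$$
and $\mu_n\perp\mathcal H_n$. The posterior standard deviation of a bounded linear functional is its norm on $\mathcal H_n$. The successive update directions $\phi_{x_i}$ are orthonormal or zero, so $\|\mu_n\|^2$ is stochastically dominated by a $\chi^2_n$ variable.

**Gaussian suprema.** We use two classical inequalities for separable centered Gaussian processes (Adler and Taylor, 2007).

- *Dudley.* If the index set has diameter $\rho$ and covering numbers $N(t)$ in the canonical metric, the expected oscillation is at most $C\int_0^\rho\sqrt{\log N(t)}\,dt$.
- *Borell–TIS.* An almost surely bounded process has a supremum with finite mean, and its variances are bounded by some $\rho^2$. The supremum exceeds its mean by $t$ with probability at most $e^{-t^2/(2\rho^2)}$.

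The posterior canonical metric is $\tau_n(x,y)=\|k_n(\cdot,x)-k_n(\cdot,y)\|\le\|k_x-k_y\|$. By Lemma B.2(a), its covering numbers are at most $(1+C/t)^C$, whatever the data. Hence $\mathbb E_n\sup|f-\mu_n|^2\lesssim1$ and $U_n\lesssim1$.

Moreover, there is $\beta=C\sqrt L$ with the following property. If $\rho\ge e^{-2L}$ and a set $Y$, determined by the data, has $\tau_n$-diameter at most $2\rho$, then
$$\mathbb P_n\big(\operatorname{osc}_Y(f-\mu_n)>\beta\rho\big)\le e^{-10L}. \tag{2}$$

## B Proofs

Appendix B.1 bounds the near-optimal sets of $f$. Appendices B.2 and B.3 prove the two propositions, and Appendices B.4–B.6 prove the theorems. Appendix B.7 collects analytic facts.

### B.1 Near-Optimal Sets Are Small

**Lemma B.1.** *There is an event $G$, depending only on $f$ and of probability at least $1-e^{-L}/4$, on which the following holds for all $\delta\ge e^{-L}$. The set $\{f\ge\max f-\delta\}$ is covered by $CL$ cubes of side at most $C(\delta\sqrt L)^{1/\nu}$.*

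*Proof.* It suffices to treat the $O(L)$ dyadic values $\delta\in[e^{-L},1]$. Fix one, and choose a power of two $\ell$ with $\delta\sqrt L\le\ell^\nu<2^\nu\delta\sqrt L$. If $\ell>1/4$, the single cube $\mathcal X$ suffices. Otherwise, divide $\mathcal X$ into closed cubes of side $\ell$ and sort them into $2^d$ classes by the parities of their coordinates.

Fix a class $\{Q_i\}$. It has at most $e^{dL/\nu}$ members, at mutual distance at least $\ell$. Take rescaled copies $w_i$ of a fixed smooth bump, with disjoint supports and $w_i=1$ on $Q_i$.

By Lemma B.3(a) and duality, $\sum_i\langle w_i,v\rangle^2\lesssim\ell^{-2\nu}\|v\|^2$ for all $v\in\mathcal H$. So $k-\rho^2\sum_iw_i\otimes w_i$ is positive semidefinite for $\rho=c\ell^\nu$. In distribution, therefore,
$$f=f^0+\rho\sum_i\xi_iw_i,$$
where $f^0$ is a continuous Gaussian process and the $\xi_i$ are standard normal, independent of each other and of $f^0$.

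Condition on $f^0$. The variables $Z_i=\max_{Q_i}f=\max_{Q_i}f^0+\rho\xi_i$ are then independent Gaussians. Every $Q_i$ that meets the near-optimal set satisfies $Z_i\ge\max_jZ_j-\delta$.

If the class has at most $2L$ members, there is nothing to prove. Otherwise choose $y$ with $\sum_i\mathbb P(Z_i\ge y)=2L$. By independence, $\mathbb P(\max_iZ_i<y)\le e^{-2L}$. Since $\delta/\rho\lesssim L^{-1/2}$, Lemma B.5 gives
$$\sum_i\mathbb P(Z_i\ge y-\delta)\le C\sum_i\mathbb P(Z_i\ge y)+1\lesssim L .$$
By Chernoff's bound, at most $CL$ of the $Z_i$ reach $y-\delta$, except with probability $e^{-2L}$. A union bound over the classes and the values of $\delta$ completes the proof. ∎

### B.2 Existence of an Approximate Markov Boundary

*Proof of Proposition 3.3.* By Markov's inequality, $\mathbb P_n(G)\ge3/4$ with probability at least $1-e^{-L}$. Fix such data and suppose that $U=U_n\ge e^{-L}$. Write
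$$f(x)-f(\hat x)=\zeta(x)-\Delta(x).$$
Under the posterior, $\zeta$ is centered with standard deviation $\tau(x)=\tau_n(x,\hat x)$.

**Step 1: target spaces.** Let $\rho_j=2^jU/(2\beta)$. Define $Y_0=\{\tau\le\rho_0\}$ and $Y_j=\{\rho_{j-1}<\tau\le\rho_j\}$ for $j\ge1$. Only $O(L)$ of these layers are nonempty, and $\rho_0/L\ge e^{-2L}$.

Let $E_1$ be the event that $|\zeta|\le\beta\rho_j$ on $Y_j$ for every $j$. Applying (2) to the sets $Y_j\cup\{\hat x\}$ gives $\mathbb P_n(E_1^c)\lesssim Le^{-10L}$. For $j\ge1$, define the potential maximizers
$$\mathcal A_j=\{x\in Y_j:\Delta(x)\le\beta\rho_j\}.$$
On $E_1$, every $x\notin\bigcup_j\mathcal A_j$ satisfies $f(x)-f(\hat x)\le U/2$.

**Step 2: the target spaces are small.** The variable $\max f-f(\hat x)$ is nonnegative with mean $U$, so it exceeds $4U$ with posterior probability at most $1/4$. Hence some realization of $f$ lies in $G\cap E_1$ and satisfies $\max f-f(\hat x)\le4U$. For this realization and $x\in\mathcal A_j$,
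$$\max f-f(x)\le4U+\Delta(x)-\zeta(x)\le6\beta\rho_j .$$
By Lemma B.1, $\mathcal A_j$ is covered by $CL$ cubes of side $C(L\rho_j)^{1/\nu}$. Since $\mathcal A_j$ depends only on the data, this conclusion does not depend on the realization used.

**Step 3: the boundary.** Subdivide these cubes into at most $L^C$ cubes of side at most $c(\rho_j/L)^{1/\nu}$, and fix one of them. For $x\in\mathcal A_j$ in this cube, the vectors $k_n(\cdot,x)-k_n(\cdot,\hat x)$ have norm at most $\rho_j$. By Lemma B.2(c) and projection onto $\mathcal H_n$, they lie within $\rho_j/(4L)$ of a subspace of bounded dimension.

The ball of radius $\rho_j$ in that subspace splits into $L^C$ pieces of diameter at most $\rho_j/(2L)$. Consequently, $\mathcal A_j$ splits into $L^C$ cells of $\tau_n$-diameter at most $\rho_j/L$.

From each cell pick a point whose gap $\Delta$ is within $\rho_j/L$ of the infimum over the cell. Let $B$ collect these points over all $j$, so that $|B|\le L^C$.

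**Step 4: the bound.** Let $E_2$ be the event that, for every $j$, $\zeta$ oscillates by at most $\beta\rho_j/L$ on each cell of $\mathcal A_j$. By (2), $\mathbb P_n(E_2^c)\le L^Ce^{-10L}$. Put $\eta=2(\beta+1)/L\lesssim L^{-1/2}$. Since $\rho_j<2\tau$ on $\mathcal A_j$, on $E_1\cap E_2$ we have
$$\max f-f(\hat x)\le\frac U2+\sum_{x\in B}\big(f(x)-f(\hat x)+\eta\tau(x)\big)^+ .$$
Therefore
$$\frac U2\overset{(i)}\le\sum_{x\in B}\tau(x)\,\Psi\Big(\frac{\Delta(x)}{\tau(x)}-\eta\Big)+e^{-4L}\overset{(ii)}\le C\sum_{x\in B}\tau(x)\,\Psi\Big(\frac{\Delta(x)}{\tau(x)}\Big)+e^{-3L}.$$
Here (i) bounds the contribution of $(E_1\cap E_2)^c$ by Cauchy–Schwarz and $\mathbb E_n\sup\zeta^2\lesssim1$, and (ii) uses Lemma B.5 and $\tau\lesssim1$. The last summands equal $\mathbb E_n(f(x)-f(\hat x))^+$, and $e^{-3L}\le U/4$. ∎

Define the best pairwise gain $\Pi_n=\sup_x\mathbb E_n(f(x)-f(\hat x_n))^+$. Since $U_n\lesssim1$, Proposition 3.3 implies that every policy satisfies
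$$\mathbb E\,U_n\le L^C\,\mathbb E\,\Pi_n+Ce^{-L}. \tag{3}$$

### B.3 Bounding Synergies

We now prove Proposition 3.4. Restricting the maximum in the definition of KG to $\{x,\hat x\}$ gives $\mathrm{KG}_n(z)\ge\mathbb E(b\xi-\Delta(x))^+$, where $b=|\phi_z(x)-\phi_z(\hat x)|$. Hence
$$b\ge\Delta(x)\quad\Longrightarrow\quad\Gamma_n\ge\Psi(1)\,b. \tag{4}$$
On the torus, $\Delta(\hat x-h)\ge0$ for every $h$, so
$$\Delta(\hat x+h)\le D_h\mu_n(\hat x). \tag{5}$$
We look for an evaluation that changes the posterior mean near $\hat x$ to first order in $h$, while the gap is of higher order.

Fix a smooth $\psi_1$ that is supported in the open unit ball and satisfies $\psi_1(y)=y_1$ for $|y|\le1/2$. For $r\le1/4$, let $\psi_r(y)=\psi_1((y-\hat x)/r)$.

#### B.3.1 The case $\nu\le1$

With probability at least $1-e^{-L}$, we have $\|\mu_n\|\lesssim\sqrt{n+L}$. We work on this event.

Let $r$ be the smaller of $1/4$ and the distance from $\hat x$ to the evaluated points. Lemma B.2(a) gives $\sigma\lesssim r^\nu\sqrt{\lambda(r)}$. As $\sigma\ge e^{-2L}$, this implies $\lambda(r)\lesssim L$. The same lemma now gives
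$$\sigma_n(z)\lesssim\sqrt L\,(r+|z-\hat x|)^\nu\qquad\text{for all }z. \tag{6}$$
Let $x=\hat x+t\mathbf e_1$ with $0<t\le r/4$.

**Some evaluation moves the difference.** Since $\psi_r\in\mathcal H_n$,
$$\frac tr=\psi_r(x)-\psi_r(\hat x)\overset{(i)}=\int(\mathcal L\psi_r)(z)\,\sigma_n(z)\big(\phi_z(x)-\phi_z(\hat x)\big)\,dz\overset{(ii)}\lesssim\sqrt L\,r^{-\nu}\sup_z|\phi_z(x)-\phi_z(\hat x)|.$$
Here (i) is the reproducing property of $k_n$, and (ii) uses (6) and Lemma B.3(d). So some $z$ has $b\gtrsim t\,r^{\nu-1}/\sqrt L$.

**The gap is of second order.** Let $w=2k_{\hat x}-k_{\hat x+t\mathbf e_1}-k_{\hat x-t\mathbf e_1}$. Let $\chi$ be a smooth cutoff at scale $r$ that equals one within distance $r/2$ of $\hat x$ and vanishes at distance $r$ or more. Then $\chi w\in\mathcal H_n$ is orthogonal to $\mu_n$, so (5) gives
$$\Delta(x)\le\langle\mu_n,w\rangle=\langle\mu_n,(1-\chi)w\rangle .$$
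By Lemma B.2(d), for $|y-\hat x|\ge r/2$,
$$|\partial^\alpha w(y)|\lesssim Lt^2|y-\hat x|^{2\nu-2-|\alpha|}.$$
Split $(1-\chi)w$ by a smooth dyadic partition of unity into pieces supported at distance of order $2^jr\lesssim1$ from $\hat x$. By Lemma B.3(a), the $j$-th piece has norm at most $CLt^2(2^jr)^{\nu-2}$. Summing over $j\ge0$ yields
$$\Delta(x)\lesssim\sqrt{n+L}\;L\,t^2r^{\nu-2}.$$

Take $t=cr/(L^{3/2}\sqrt{n+L})$ with $c$ small, so that $b\ge\Delta(x)$. By (4) and (6),
$$\Gamma_n\gtrsim\frac{r^\nu}{L^2\sqrt{n+L}}\gtrapprox\frac{\sigma}{\sqrt{n+1}}.\qquad∎$$

#### B.3.2 The case $\nu>1$

Let $a=\min\{\nu,2\}$. By Lemma B.4(b), with probability at least $1-e^{-L}$,
$$|D_h\mu_n(\hat x)|\lesssim\sqrt L\,|h|^a\lambda(|h|)^3\qquad\text{for all }|h|\le1. \tag{7}$$
We work on this event. Let $g\lesssim1$ be the largest posterior standard deviation of a directional derivative at $\hat x$, attained in the unit direction $\mathbf e$. By Lemma B.2(b),
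$$\sigma_n(z)\le\sigma+gt+Ct^a\sqrt{\lambda(t)}\qquad\text{whenever }|z-\hat x|\le t\le1. \tag{8}$$

**Step 1: an uncertain value implies an uncertain gradient.** Let $r=c\sigma^{1/a}\le1/4$. We claim that
$$g\gtrsim r^{\nu-1}/\sqrt L. \tag{9}$$
If $gr\ge\sigma$, then $g\gtrsim r^{a-1}\ge r^{\nu-1}$, and the claim holds.

Otherwise let $v=\phi_{\hat x}\in\mathcal H_n$. It satisfies $\|v\|=1$, $v(\hat x)=\sigma$ and $|v|\le\sigma_n$. By (8), $|v|\lesssim\sqrt L\,\sigma$ within distance $r$ of $\hat x$.

The product $\psi_rv$ still vanishes at all evaluated points, and its gradient at $\hat x$ has length $\sigma/r$. By Lemma B.3(b) and $\sigma r^{-\nu}\gtrsim1$, its norm is at most $C\sqrt L\,\sigma r^{-\nu}$. Dividing the gradient by the norm proves (9).

Using the bounded multiplier $\sin(2\pi(y-\hat x)_1)$ in place of $\psi_r$ shows that, in either case, we also have $g\gtrsim\sigma$.

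**Step 2: one evaluation is informative about the gradient.** Let $u\in\mathcal H_n$ represent the functional $v\mapsto\partial_{\mathbf e}v(\hat x)$. Then
$$\|u\|=g,\qquad\partial_{\mathbf e}u(\hat x)=g^2,\qquad u(z)=\sigma_n(z)\,\partial_{\mathbf e}\phi_z(\hat x).$$
Define $\ell\le1/4$ by $\ell^{\nu-1}=cg$. For $c$ small, Lemma B.3(c) provides a point $z$ within distance $\ell$ of $\hat x$ with $|u(z)|\gtrsim g^2\ell$.

By (9), $\sigma\lessapprox\ell^a$. Hence $\lambda(\ell)\lesssim L$, and (8) gives $\sigma_n(z)\lessapprox\ell^a$. It follows that
$$p:=|\partial_{\mathbf e}\phi_z(\hat x)|\gtrapprox g^2\ell^{1-a}\gtrsim\ell^{2\nu-1-a}\gtrapprox\sigma^{(2\nu-1-a)/a}.$$
The first inequality also gives $p\gtrapprox g^2\gtrsim\sigma^2$.

**Step 3: this information has value.** Let $x=\hat x+t\mathbf e$, where $t^{a-1}=p/L^4$. Since $e^{-CL}\le p\le g\lesssim1$, we have $t\le1$ and $\lambda(t)\lesssim L$.

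Lemma B.2(b) and $\|\phi_z\|=1$ give $b\ge tp-Ct^a\sqrt L\ge tp/2$. By (5) and (7), $\Delta(x)\le CL^{7/2}t^a\le tp/2$. Thus (4) yields
$$\Gamma_n\gtrsim tp\gtrapprox p^{a/(a-1)}.$$
If $\nu\le2$, then $a=\nu$ and Step 2 gives $\Gamma_n\gtrapprox\sigma$. If $\nu>2$, then $a=2$ and Step 2 gives $\Gamma_n\gtrapprox\max\{\sigma^{2\nu-3},\sigma^4\}$. ∎

### B.4 Proof of Theorem 3.1

Let $\mu'$ be the posterior mean after one more evaluation at $x$. Then $\mu'(x)=f(x)$, $\mathbb E_n\mu'(\hat x)=\mu_n(\hat x)$, and $\mathbb E_n|f(\hat x)-\mu'(\hat x)|\le\sigma_n(\hat x)$. Hence
$$\mathrm{KG}_n(x)\ge\mathbb E_n\big(f(x)-\mu'(\hat x)\big)^+\ge\mathbb E_n\big(f(x)-f(\hat x)\big)^+-\sigma_n(\hat x).$$
Taking suprema gives $\Pi_n\le\Gamma_n+\sigma_n(\hat x)$.

Fix a horizon $N$, which we may assume is large, and let $n<N$. With probability at least $1-2e^{-L}$, both propositions apply. If in addition $U_n\ge e^{-L}$, then $U_n\lessapprox\Gamma_n+\sigma_n(\hat x)$. So either $\Gamma_n\gtrapprox U_n$, or $\sigma_n(\hat x)\gtrapprox U_n$. In the second case $\sigma_n(\hat x)\ge e^{-2L}$, and Proposition 3.4 bounds $\Gamma_n$.

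Since $U_n\lesssim1$, in both cases
$$\Gamma_n\gtrapprox U_n/\sqrt N\quad(\nu\le2),\qquad\qquad\Gamma_n\gtrapprox U_n^\theta\quad(\nu>2).$$
The excluded events contribute at most $Ce^{-L}$ to $R_n$. Put $y_n=(R_n-Ce^{-L})^+$.

**The case $\nu\le2$.** By (1), there is a constant $A$ with $y_{n+1}\le(1-L^{-A}N^{-1/2})\,y_n$. Thus
$$R_N\lesssim e^{-L}+\exp(-\sqrt N/L^A).$$
Choosing $L=N^{1/(2A+2)}$ proves the claim.

**The case $\nu>2$.** By (1) and Jensen's inequality, $y_{n+1}\le y_n-L^{-A}y_n^\theta$. As long as $y_{n+1}>0$, convexity gives $y_{n+1}^{1-\theta}\ge y_n^{1-\theta}+(\theta-1)L^{-A}$. Hence
$$R_N\lesssim e^{-L}+(L^A/N)^{1/(\theta-1)}.$$
Choose $L=C\log N$ and note that $\theta-1=\min\{2\nu-4,3\}$. ∎

### B.5 Proofs of Theorems 4.1 and 5.1

In each case we show that a round reduces the expected error $\varepsilon$ by at least $L^{-A}(\varepsilon-Ce^{-L})$, for a constant $A$. After $N$ rounds, the error is then $O(e^{-L}+e^{-N/L^A})$. Choosing $L=N^{1/(A+1)}$ finishes the proof.

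**Batch KG.** A batch containing $x$ and $\hat x_n$ gains at least
$$\mathbb E_n\max\{f(x),f(\hat x_n)\}-\mu_n(\hat x_n)=\mathbb E_n\big(f(x)-f(\hat x_n)\big)^+ .$$
The selected batch therefore gains at least $\Pi_n/2$, and (3) applies.

**Evaluating the incumbent.** Suppose $x_{n+1}=\hat x_n$. For every $x$,
$$\max\mu_{n+1}+\Gamma_{n+1}\ge\mathbb E_{n+1}\max\{f(x),f(\hat x_n)\}.$$
Taking $\mathbb E_n$ and the supremum over $x$ gives $\mathrm{KG}_n(\hat x_n)+\mathbb E_n\Gamma_{n+1}\ge\Pi_n$. Both terms are nonnegative, so the round gains at least $\Pi_n/2$. Again (3) applies.

**Expected improvement.** Let $V_n=\mathbb E_n\max f-M_n$ and $I_n=\sup\mathrm{EI}_n$. Then $\mathbb E_nV_{n+1}\le V_n-I_n/2$.

Since $\mu_n(\hat x)\ge M_n$, we have $\mathbb E_n(M_n-f(\hat x))^+\le\mathrm{EI}_n(\hat x)$. Together with
$$(f(x)-f(\hat x))^+\le(f(x)-M_n)^++(M_n-f(\hat x))^+,$$
this gives $\Pi_n\le2I_n$. Also, $V_n=U_n+\mu_n(\hat x)-M_n\le U_n+I_n$. By (3), $\mathbb EV_n\le L^C\,\mathbb EI_n+Ce^{-L}$, as required. ∎

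### B.6 Proof of Theorem 3.2

We find a scale around the incumbent at which the posterior mean is not steep and few points have been evaluated. Let $K=\lceil n^{2\nu/(2\nu+d)}\rceil\le n$. For $2\le i\le K+1$, define
$$\Lambda_i(v,x)=2^{i\nu}\sup\big\{|D_hv(y)|:\ |h|\le2^{-i},\ |y-x|\le2^{-i}\big\}.$$

Use the frequency blocks of Lemma B.4(a). Bound $D_hv_j$ by second derivatives when $j\le i$, and by four times the local supremum when $j>i$. Since $0<\nu<2$, this gives
$$\Lambda_i(v,x)\lesssim\sum_j2^{-c|i-j|}\|v_j\|,\qquad\mathbb E\Lambda_i(f,x)\lesssim\sum_j2^{-c|i-j|}\sqrt{1+|i-j|}\lesssim1 .$$
The first bound implies $\sum_i\Lambda_i(v,x)\lesssim\sqrt K\|v\|$. So $\sum_i\Lambda_i(f,x)$ is a supremum of Gaussian variables with variances $O(K)$, and its mean is $O(K)$.

Let $S(v)$ be the maximum of $\sum_i\Lambda_i(v,x)$ over a $2^{-K-1}$-net of size at most $e^{CK}$. Borell–TIS and a union bound give $\mathbb ES(f)\lesssim K$. As $S$ is a seminorm, Jensen's inequality gives $\mathbb ES(\mu_n)\lesssim K$. Thus $S(\mu_n)\le CK$ with probability at least $1/2$.

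On this event, let $x'$ be the net point nearest to $\hat x$. At most $K/3$ indices have $\Lambda_i(\mu_n,x')>3C$. At most $K/3$ of the annuli $\{2^{-i-1}<|y-\hat x|\le2^{-i}\}$ contain more than $3n/K$ evaluated points. Choose an index $i$ with neither property.

Its annulus contains a ball with no evaluated point, of radius $\ell=c2^{-i}(K/n)^{1/d}$. Let $x$ be its center. A bump on this ball lies in $\mathcal H_n$ and vanishes at $\hat x$, so Lemma B.3(a) gives $\tau:=\tau_n(x,\hat x)\gtrsim\ell^\nu$. By (5), $\Delta(x)\lesssim2^{-i\nu}$. Since $\Psi(t)\gtrsim e^{-t^2}$ for $t\ge0$,
$$U_n\ge\tau\,\Psi(\Delta(x)/\tau)\ge\exp\big(-CK-C(n/K)^{2\nu/d}\big).$$
Finally, $(n/K)^{2\nu/d}\le K$. Taking expectations completes the proof. ∎

### B.7 Useful Facts and Inequalities

**Lemma B.2 (Local structure of the kernel).** *Let $|h|\le t\lesssim1$.*

- (a) *$\|k_{x+h}-k_x\|\lesssim t^{\min\{\nu,1\}}\sqrt{\lambda(t)}$.*
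- (b) *If $\nu>1$, then $|v(x+h)-v(x)-h\cdot\nabla v(x)|\lesssim t^{\min\{\nu,2\}}\sqrt{\lambda(t)}\,\|v\|$ for all $v\in\mathcal H$.*
- (c) *As $x$ ranges over a cube of side $t$, the $k_x$ lie within $Ct^\nu$ of a subspace of dimension at most $C$.*
- (d) *On the torus, if $\nu\le1$, $|\alpha|\ge2$ and $y\ne0$, then $|\partial^\alpha k_0(y)|\le C_\alpha|y|^{2\nu-|\alpha|}\lambda(|y|)$.*

*Proof.* Identify $k_x$ with $e^{i\omega\cdot x}$ in the weighted $L^2$ space of the spectral density. The functionals in (a) and (b) are bounded pointwise by multiples of $\min\{t|\omega|,1\}$ and $\min\{t^2|\omega|^2,t|\omega|\}$, respectively. Integrate their squares, splitting at $|\omega|=1/t$.

For (c), discard the frequencies $|\omega|>1/t$. On the rest, expand $e^{i\omega\cdot x}$ to order $\lfloor\nu\rfloor$ about the center of the cube. Both errors have squared norm $O(t^{2\nu})$.

For (d), the Euclidean kernel is a multiple of $\int_0^\infty e^{-\kappa^2u}u^{\nu-1}e^{-|y|^2/(4u)}\,du$. Differentiate under the integral and use
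$$|\partial^\alpha e^{-|y|^2/(4u)}|\le C_\alpha u^{-|\alpha|/2}e^{-|y|^2/(8u)}.$$
This gives the stated bound near zero and exponential decay at infinity. The kernel on the torus is the periodization of the Euclidean one. ∎

**Lemma B.3 (Scaling).**

- (a) *Let $r\lesssim1$. Suppose that smooth functions $w_i$ have disjoint supports of volume $O(r^d)$, and that $|\partial^\alpha w_i|\lesssim r^{-|\alpha|}$ for $|\alpha|\le\lceil s\rceil$. Then $\|\sum_i\gamma_iw_i\|^2\lesssim r^{-2\nu}\sum_i\gamma_i^2$ for all real $\gamma_i$.*

*Now let $Q$ be the ball of radius $r\le1/4$ about $\hat x$ in the torus, and let $v\in\mathcal H$.*

- (b) *$\|\psi_rv\|\lesssim\|v\|+r^{-\nu}\sup_Q|v|$.*
- (c) *If $\nu>1$, then $r|\nabla v(\hat x)|\lesssim r^\nu\|v\|+\sup_Q|v|$.*
- (d) *$\int(r+|z-\hat x|)^\nu|\mathcal L\psi_r(z)|\,dz\lesssim r^{-\nu}$.*

*Proof.* In (a), the squared $H^m$ norm is $O(r^{d-2m}\sum_i\gamma_i^2)$ for $m=0$ and $m=\lceil s\rceil$. Hölder's inequality on the Fourier side gives the case $m=s$.

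For (b) and (c), let $V(y)=v(\hat x+ry)$ on the unit ball. There, the $H^s$ norm is equivalent to the top-order seminorm plus the $L^2$ norm. Rescaling multiplies the seminorm by $r^\nu$, so $\|V\|_{H^s}\lesssim r^\nu\|v\|+\sup_Q|v|$. Part (c) follows from the embedding $H^s\subset C^1$. Part (b) follows because multiplication by $\psi_1$ is bounded from $H^s$ of the ball to $H^s(\mathbb R^d)$, and scaling back costs a factor $O(r^{-\nu})$.

For (d), on $\mathbb R^d$ we have $\mathcal L\psi_r(z)=r^{-2s}W((z-\hat x)/r)$, where $\widehat W$ is a multiple of $(\kappa^2r^2+|\omega|^2)^s\widehat\psi_1$. Let $m=\lfloor s\rfloor+1$. Since $m<2s+d/2$, the derivatives of $\widehat W$ up to order $m$ are bounded in $L^2$, uniformly in $r$.

Since $m-\nu>d/2$, Plancherel's theorem and Cauchy–Schwarz give $\int(1+|y|)^\nu|W(y)|\,dy\lesssim1$. Rescaling gives (d) on $\mathbb R^d$, because $\nu+d-2s=-\nu$. Periodization does not increase the integral. ∎

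**Lemma B.4 (Regularity on the torus).** *Let $v_0$ be the part of $v$ with frequencies $|\omega|\le1$, and let $v_j$ be the part with $2^{j-1}<|\omega|\le2^j$.*

- (a) *For $|\alpha|\le2$, $v\in\mathcal H$, and any ball $Q$ of radius $r$,*
$$\sup|\partial^\alpha v_j|\lesssim2^{j(|\alpha|-\nu)}\|v_j\|,\qquad\mathbb E\sup_Q|\partial^\alpha f_j|\lesssim2^{j(|\alpha|-\nu)}\sqrt{\log(2+2^jr)} .$$
- (b) *Let $a=\min\{\nu,2\}$ and $[v]=\sup_{x,\,0<|h|\le1}|D_hv(x)|/(|h|^a\lambda(|h|)^3)$. Under any policy, $\mathbb P([\mu_n]>C\sqrt L)\le e^{-L}$.*

*Proof.* The first bound in (a) is Cauchy–Schwarz on the Fourier coefficients. The field $\partial^\alpha f_j$ has standard deviation $O(2^{j(|\alpha|-\nu)})$ and canonical metric $O(2^{j(|\alpha|+1-\nu)}|x-y|)$. Dudley's inequality then gives the second bound.

For (b), part (a) shows that
$$Z=\sum_j(1+j)^{-2}\,2^{j\nu}\big(\sup|f_j|+2^{-2j}\sup|D^2f_j|\big)$$
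has finite mean, where $D^2$ denotes the Hessian. Splitting the blocks at $2^j\approx1/|h|$ shows that $[f]\lesssim Z<\infty$ almost surely. By Borell–TIS, $\mathbb E\exp(c[f]^2)<\infty$. Since $[\mu_n]\le\mathbb E_n[f]$, Jensen's and Markov's inequalities finish the proof. ∎

**Lemma B.5 (Shifting a Gaussian tail).** *Let $F(t)$ be either $\mathbb P(\xi\ge t)$ or $\Psi(t)$. For every $K>0$ there is $C_K$ such that, for all $L\ge1$, $t\in\mathbb R$ and $0\le\eta\le K/\sqrt L$,*
$$F(t-\eta)\le C_KF(t)+e^{-KL}.$$

*Proof.* Both functions satisfy $-F'(t)/F(t)\lesssim1+t^+$ for all $t$, and $F(t)\le e^{-t^2/2}$ for $t\ge0$. Integrate the first bound if $t\le\sqrt{2KL}+K$, and apply the second otherwise. ∎
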